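\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\e}{\mathrm{e}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\allowdisplaybreaks

\title{A Calibration Threshold for Neural-Operator Adaptive Control\\ of Linearized Traffic Flow}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relaxation time $\tau$ of the Aw--Rascle--Zhang (ARZ) traffic model is hard to measure. To cope with this, Lyu, Wang, Zhang and Yu proposed an adaptive backstepping controller with neural operator (NO) gains. The state that it feeds back, however, is obtained from density and speed by a scaling that itself contains $\tau$. For the linearized congested model, we study how far their stability theorem extends when the scaling uses a fixed nominal value $\tau_0$. The outcome depends on $\kappa=L(1/\tau-1/\tau_0)/(\lambda+\mu)$, where $L$ is the road length and $\lambda,\mu$ are the wave speeds. With exact or sufficiently accurate gains, regulation is global whenever $\kappa\le0$, and some solutions grow exponentially whenever $\kappa\ge2$, although the uncontrolled road is stable. On long roads the transition lies within $O(1/L)$ of the root $\kappa^*\approx1.293$ of $\kappa\e^{\kappa}=3\pi/2$. If $\tau$ is only known to lie in an interval, the largest uniform gain error tolerated under the best $\tau_0$ is $\e^{-\sigma L}$ up to polynomial factors, with an explicit $\sigma>0$.
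\end{abstract}

\section{Introduction}

Waves in congested freeway traffic are commonly described by the ARZ model \citep{aw,zhang02}, and they can be removed by backstepping control of the outlet speed \citep{yu19}. The design begins by multiplying one Riemann variable by $\exp(x/(\lambda\tau))$, which cancels the relaxation term in its equation. Since $\tau$ reflects driver behavior and is poorly known, adaptive designs have been developed for the ARZ model \citep{yu18} and for general hyperbolic systems \citep{anfinsen}.

Neural operators replace the online solution of the kernel equations by a network evaluation \citep{bhan}. They entered adaptive control in \citet{lamarque} and have since been used for $2\times2$ systems \citep{lv,xzhang}, nonlinear Volterra plants \citep{krstic26} and gain scheduling \citep{yzhang}. These works give conditions that are sufficient for stability. Our starting point is \citet{lyu}, who combine a passive identifier with DeepONet gains for ARZ traffic and obtain global regulation when the gain error is small. They treat the scaled variable as measured, but computing it from the density and speed profiles requires $\tau$. If a nominal value $\tau_0$ is used instead, the plant retains a term that the identifier lacks. It is classical that unmodeled dynamics can destabilize an adaptive loop \citep{rohrs}, and robustness to small model errors has been studied for nonadaptive backstepping \citep{auriol20}. We know of no earlier result that locates the limit for the present loop.

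This paper makes three contributions, all for the linearized model with a fixed $\tau_0$. Put $b=L/((\lambda+\mu)\tau)$, and let $C_0$ be a suitable absolute constant. First, global regulation and the stability estimate of \citet{lyu} remain valid, for small gain errors, if $\kappa\le\max\{0,\kappa^*-C_0/b\}$ (Theorem~\ref{th:stab}). Second, they fail even with exact kernels if $\kappa\ge\min\{2,\kappa^*+C_0/b\}$ (Theorem~\ref{th:unst}). Both statements hold for all adaptation gains. The failure is caused by learning: the nonadaptive nominal controller is stable for every $\tau$ and $\tau_0$, while the identifier moves toward a coefficient whose exact gain is destabilizing. Third, the safe choice $\tau_0\le\tau$ has a price. For a given interval of relaxation times, every calibration either fails or requires a gain accuracy that is exponentially small in $L$, and we find the optimal exponent (Theorem~\ref{th:acc}). The negative results concern this controller. They do not cover designs that also estimate the diagonal coefficient \citep{lv} or that rebuild the scaled variable from past boundary measurements.

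\section{Adaptive Control of ARZ Traffic with a Nominal Relaxation Time}

The ARZ model for the density $\rho_1$ and the speed $v_1$ on $[0,L]$ is
\[
\partial_t\rho_1+\partial_x(\rho_1v_1)=0,\qquad
(\partial_t+v_1\partial_x)\bigl(v_1-V_e(\rho_1)\bigr)=\frac{V_e(\rho_1)-v_1}{\tau},
\]
with constant inflow $\rho^*v^*$ at $x=0$ and with $v_1(L,t)=v^*+U(t)$, where $v^*=V_e(\rho^*)$. The equilibrium is congested, that is, $\lambda=v^*>0$ and $\mu=-v^*-\rho^*V_e'(\rho^*)>0$. In the variables $v=v_1-v^*$ and $w=v-V_e'(\rho^*)(\rho_1-\rho^*)$, the linearization is
\begin{equation}\label{phys}
w_t+\lambda w_x=-w/\tau,\quad v_t-\mu v_x=-w/\tau,\quad w(0,t)=-\tfrac{\mu}{\lambda}v(0,t),\quad v(L,t)=U(t).
\end{equation}
(In \citet{lyu} the reflection coefficient is printed with $V_e$ in place of $V_e'$.) The controller is given $v$ and $u=\e^{x/(\lambda\tau_0)}w$, where $\tau_0\in(0,\infty]$ is the \emph{calibration}. We measure length in units of $L$ and time in units of $L/\mu$, and we set
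\[
\ell=\frac{\mu}{\lambda},\qquad T=1+\ell,\qquad b=\frac{L}{(\lambda+\mu)\tau},\qquad b_0=\frac{L}{(\lambda+\mu)\tau_0},\qquad \kappa=b-b_0\le b .
\]
The plant becomes
\begin{equation}\label{plant}
u_t=-\tfrac1\ell u_x-\tfrac{\kappa T}{\ell}u,\quad v_t=v_x+c(x)u,\quad u(0,t)=-\ell v(0,t),\quad v(1,t)=U(t),
\end{equation}
with $c(x)=-(bT/\ell)\e^{-b_0Tx}$. The plant of \citet{lyu} is the case $\kappa=0$.

We use their controller without change. Let $\varpi=(u,v)$, $\hat\varpi=(\hat u,\hat v)$, $e=u-\hat u$, $\epsilon=v-\hat v$, $\tilde c=c-\hat c$ and $N(t)=\|\varpi(t)\|^2$, where $\|\cdot\|$ is the $L^2(0,1)$ norm. For arbitrary gains $\rho,\gamma,\gamma_1>0$ and a bound $\bar c\ge\|c\|_\infty$, the identifier is
\begin{align}
\hat u_t&=-\tfrac1\ell\hat u_x+\rho Ne, & \hat u(0,t)&=-\ell\hat v(0,t),\nonumber\\
\hat v_t&=\hat v_x+\hat cu+\rho N\epsilon, & \hat v(1,t)&=U(t),\label{ident}\\
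\hat c_t&=\operatorname{Proj}_{\bar c}\{\gamma_1\e^{\gamma x}\epsilon u,\hat c\}, & |\hat c(x,0)|&\le\bar c.\nonumber
\end{align}
The projection stops the update wherever it would push $|\hat c|$ above $\bar c$. For the current $\hat c$, the exact kernels solve
\begin{equation}\label{kern}
\breve K^u_x=\tfrac1\ell\breve K^u_\xi+\hat c(\xi)\breve K^v,\quad \breve K^v_x=-\breve K^v_\xi,\quad
\breve K^u(x,x)=-\tfrac\ell T\hat c(x),\quad \breve K^v(x,0)=-\breve K^u(x,0)
\end{equation}
on $0\le\xi\le x\le1$. Along characteristics these are Volterra equations, so the kernels are bounded in terms of $\bar c$ and $\ell$. We write
\[
\K_{\hat c}\varpi(x)=\int_0^x\bigl(\breve K^u(x,\xi)u(\xi)+\breve K^v(x,\xi)v(\xi)\bigr)d\xi .
\]
The control law is
\begin{equation}\label{law}
U(t)=\int_0^1(\hat K^u\hat u+\hat K^v\hat v)\,d\xi,\qquad
|\hat K^{i}(\xi,t)-\breve K^{i}(1,\xi,t)|\le\E\quad(i=u,v).
\end{equation}
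Here $\hat K^u,\hat K^v$ are any measurable gains that have accuracy $\E$ at all times, such as the output of an NO.

Solutions are understood along characteristics, with states continuous in $L^2$, and our statements concern every global solution. Such solutions exist for bounded data if the map from $\hat c$ to the gains is Lipschitz in the supremum norm, as the exact map is. Indeed, the projected integrator is Lipschitz in that norm, so the contraction principle gives a local solution. It is global because the terms containing $N$ only damp $e$ and $\epsilon$.

Let $S=\|\varpi\|^2+\|\hat\varpi\|^2+\|\tilde c\|^2$. We call $\E$ \emph{admissible} if there is a $C$ such that every solution of \eqref{plant}--\eqref{law} satisfies
\begin{equation}\label{goal}
S(t)\le CS(0)\e^{CS(0)}\quad(t\ge0),\qquad \|\varpi(t)\|_\infty+\|\hat\varpi(t)\|_\infty\to0 .
\end{equation}
These are the stability estimate and the convergence stated in \citet{lyu}. The \emph{tolerance} $\E^*$ is the supremum of the admissible $\E$, and it is zero if there is none. Below, $C$ may depend on the parameters and on an upper bound for $\E$, but not on the solution.

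The errors obey
\begin{align}
e_t&=-\tfrac1\ell e_x-\tfrac{\kappa T}\ell u-\rho Ne, & e(0,t)&=-\ell\epsilon(0,t),\label{eq:e}\\
\epsilon_t&=\epsilon_x+\tilde cu-\rho N\epsilon, & \epsilon(1,t)&=0.\label{eq:eps}
\end{align}
Equation \eqref{eq:eps} contains no calibration term, so the usual passivity computation \citep{anfinsen} applies to it. For $V=\int_0^1\e^{\gamma x}\epsilon^2dx+\|\tilde c\|^2/\gamma_1$, integration by parts and the inequality $\tilde c\operatorname{Proj}_{\bar c}\{a,\hat c\}\ge\tilde ca$ give
\begin{equation}\label{passive}
\dot V\le-\epsilon(0,t)^2-(\gamma+2\rho N)\|\epsilon\|^2 .
\end{equation}
Split $e=e_1+e_2$, where $e_1$ solves the PDE in \eqref{eq:e} with zero initial and boundary data. Then $e_2$ is a damped transport of $e(\cdot,0)$ and of $-\ell\epsilon(0,\cdot)$. With $\beta^2=(1+N)\|\epsilon\|^2+\|e_2\|^2$, it follows from \eqref{passive} that
\begin{equation}\label{diss}
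\mathcal D:=\int_0^\infty\beta^2dt\le C\bigl(V(0)-V(\infty)+\|e(\cdot,0)\|^2\bigr),\qquad
\|e_2\|^2+\|\epsilon\|^2+\|\tilde c\|^2\le CS(0).
\end{equation}
The remaining part $e_1$ is bounded uniformly over all solutions. In fact, $p^2=\int_0^1\e^{-x}e_1^2dx$ satisfies $p(0)=0$ and
\[
(p^2)'\le-p^2/\ell+C\sqrt N\,p-2\rho Np^2\le-p^2/\ell+C,
\]
so that
\begin{equation}\label{e1bd}
\|e_1(t)\|\le C .
\end{equation}

\section{Backstepping Kernels and the Closed-Loop Equation}

We reduce the loop to one delay equation, as \citet{auriol19} do for linear systems. Let $y(t)=v(0,t)$ for $t>0$. Integration along characteristics gives
\begin{equation}\label{flat}
u(x,t)=-\ell\e^{-\kappa Tx}y(t-\ell x),\qquad v(x,t)=y(t+x)-\int_0^{Tx}b\e^{-br}y(t+x-r)\,dr .
\end{equation}
The first formula at $t=0$ defines $y$ on $(-\ell,0)$, and we set $y=0$ before $-\ell$. The second is a Volterra equation, so $\|\varpi(t)\|$ is equivalent to $\|y\|_{L^2(t-\ell,t+1)}$.

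For a bounded coefficient $a$ and $f\in L^2(-\ell,1)$, define
\[
Q_af(x)=-\ell\int_0^xa(\xi)f(x-T\xi)\,d\xi,\qquad \Phi_af(x)=\bigl(-\ell f(-\ell x),\ f(x)-Q_af(x)\bigr).
\]
For the same reason, $\Phi_a$ is a bijection onto $L^2(0,1)^2$.

\begin{lem}[Kernel identities]\label{lem:ker}
For every bounded $\hat c$ we have $\K_{\hat c}\Phi_{\hat c}f=-Q_{\hat c}f$ and
\begin{equation}\label{diffK}
(\K_{\hat c}-\K_c)\Phi_cf\,(1)=Q_{\tilde c}f(1)-\int_0^1\breve K^v(1,x)\,Q_{\tilde c}f(x)\,dx .
\end{equation}
For $\hat c=c$ the kernels are
\begin{equation}\label{explicit}
\breve K^u=b\e^{\kappa(x-\xi)-b_0T\xi},\qquad \breve K^v=-b\e^{\kappa(x-\xi)} .
\end{equation}
Moreover, every solution of the plant satisfies
\begin{equation}\label{count}
\int_0^x(w-v)(\xi,t)\,d\xi=-\int_0^{Tx}\e^{-br}y(t+x-r)\,dr .
\end{equation}
\end{lem}

\begin{proof}
Let $\hat c$ and $f:\mathbb R\to\mathbb R$ be smooth. Then $\varpi(t)=\Phi_{\hat c}f(t+\cdot)$ solves the design model $u_t=-u_x/\ell$, $v_t=v_x+\hat cu$, $u(0,t)=-\ell v(0,t)$. By \eqref{kern} and integration by parts, $z=v-\K_{\hat c}\varpi$ satisfies $z_t=z_x$; this is the backstepping transformation of \citet{vazquez}. Since $z(0,t)=f(t)$, we get $z(x,0)=f(x)$, which is the first identity. It extends to bounded $\hat c$ and to $f\in L^2$ by approximation.

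Applying $\K_{\hat c}$ to $\Phi_cf=\Phi_{\hat c}f-(0,Q_{\tilde c}f)$ gives \eqref{diffK}. Formula \eqref{explicit} is checked by substitution in \eqref{kern}. Finally, let $a=-(bT/\ell)\e^{-bTx}$. By \eqref{flat}, $\Phi_ay(t+\cdot)=(\e^{bTx}w,v)$. The kernels of $a$ are given by \eqref{explicit} with $b_0=b$ and $\kappa=0$, so the first identity becomes \eqref{count}.
\end{proof}

Since $w-v$ is proportional to the density deviation, the backstepping law designed for $\tau_0$ is $U=b_0\int_0^1(w-v)dx$, a feedback of the number of excess vehicles. The law for the correctly learned coefficient $c$ instead weights the vehicles by $b\e^{\kappa(1-x)}$. The first law is always safe.

\begin{lem}[Stability without adaptation]\label{lem:nom}
For all $b>0$ and $b_0\ge0$, the plant with $U=b_0\int_0^1(w-v)dx$ is exponentially stable in $L^2$. This includes $U=0$.
\end{lem}

\begin{proof}
By \eqref{flat} and \eqref{count}, $y(t)=\kappa\int_0^T\e^{-br}y(t-r)dr$ for $t>1$. The function $1-\kappa\int_0^T\e^{-(s+b)r}dr$ has no zero with $\Re s\ge0$. For $0\le\kappa\le b$, its second term has modulus less than $1$. For $\kappa<0$, a zero would satisfy $s+b+|\kappa|=|\kappa|\e^{-(s+b)T}$, whose left side has the larger modulus. The function tends to $1$ at infinity in every right half-plane, so it is bounded away from zero on $\Re s\ge-\alpha$ for some $\alpha>0$. Plancherel's theorem gives $\|\e^{\alpha t}y\|_{L^2}\le C\|\varpi(0)\|$.
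\end{proof}

We return to the adaptive loop. Put $\varpi^\sharp=(u-e_1,v)$, so that $\hat\varpi=\varpi^\sharp-(e_2,\epsilon)$, and define
\[
d_0=(\K_{\hat c}\hat\varpi-\K_c\varpi^\sharp)(1),\qquad d_1=U-\K_{\hat c}\hat\varpi(1),\qquad
\Pi=b\int_0^1\e^{\kappa(1-\xi)-b_0T\xi}e_1\,d\xi .
\]
Thus $d_0$ is due to the identification error and $d_1$ to the NO. We also need
\begin{gather*}
H(\theta)=\kappa b\int_{\max\{\theta,-\theta/\ell\}}^1\e^{\kappa(1-\xi)-b(\xi-\theta)}d\xi\qquad(-\ell<\theta<1),\\
m_1=\ell b\int_0^1\e^{\kappa(1-\xi)}\bigl|\e^{-b_0T\xi}-\e^{-bT\xi}\bigr|d\xi,\qquad
m_2=2+\ell\int_0^1\max\{1,\e^{-\kappa T\xi}\}d\xi .
\end{gather*}

\begin{lem}[Closed-loop equation]\label{lem:loop}
For almost every $t>0$,
\begin{equation}\label{loop}
y(t+1)+\int_{-\ell}^1H(\theta)y(t+\theta)\,d\theta=d_0(t)+d_1(t)-\Pi(t).
\end{equation}
There are fixed functions $\Gamma_i\ge0$ on $(-\ell,1)$ with $\int\Gamma_i\le m_i$ such that
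\begin{equation}\label{pert}
|\Pi(t)|\le\int\Gamma_1(\theta)|y(t+\theta)|d\theta,\qquad
|d_1(t)|\le\E\int\Gamma_2(\theta)|y(t+\theta)|d\theta+2\E\beta(t).
\end{equation}
\end{lem}

\begin{proof}
Solving for $e_1$ gives $e_1(x,t)=\ell\psi(x,t)y(t-\ell x)$, where
\[
\psi(x,t)=\kappa T\int_0^{\min\{x,t/\ell\}}\e^{-\kappa T(x-\xi)}\exp\Bigl(-\rho\int_{t-\ell\xi}^tN\Bigr)d\xi .
\]
Whatever $N$ is, $\psi$ lies between $0$ and $1-\e^{-\kappa Tx}$, and $|\psi_x|\le C$. This proves the bound on $\Pi$. It also shows that $|u-e_1|\le\ell\max\{1,\e^{-\kappa Tx}\}|y(t-\ell x)|$. Together with \eqref{flat} and $|d_1|\le\E(\|\hat u\|_{L^1}+\|\hat v\|_{L^1})$, this proves the bound on $d_1$.

Next, insert \eqref{explicit} into $\K_c\varpi^\sharp$, integrate the term $b\e^{\kappa(x-\xi)}(w-v)$ by parts, and use \eqref{flat} and \eqref{count}. The result is
\begin{align}
v(x,t)-\K_c\varpi^\sharp(x)=y(t+x)&+\kappa b\int_0^x\e^{\kappa(x-\xi)}\int_{-\ell\xi}^{\xi}\e^{-b(\xi-\theta)}y(t+\theta)\,d\theta\,d\xi\nonumber\\
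&+\ell b\int_0^x\e^{\kappa(x-\xi)-b_0T\xi}\psi(\xi,t)y(t-\ell\xi)\,d\xi .\label{fx}
\end{align}
At $x=1$ the left side is $d_0+d_1$ and the last term is $\Pi$. This is \eqref{loop}.
\end{proof}

We call the initial data \emph{prepared} if $\varpi(0)=\hat\varpi(0)=(0,v_0)$ with $v_0$ bounded. Then the traffic starts on the linearized equilibrium curve, the identifier starts at the measured state, and $\hat c(\cdot,0)$ is arbitrary. For such data we extend $u,\epsilon,e_2,N,\beta$ by zero and $\hat c$ by $\hat c(\cdot,0)$ to $t<0$. Equation \eqref{eq:eps} and the first formula in \eqref{flat} remain valid.

For general data, the initial errors have left the road by time $T$. Integrating $\epsilon$ and then $e_2$ along characteristics gives
\begin{equation}\label{supe}
\|\epsilon(t)\|_\infty+\|e_2(t)\|_\infty\le C\|y\|_{L^2(t-2T,t)}\qquad(t\ge T).
\end{equation}
Since $|U|\le C\|\hat\varpi\|$, formula \eqref{flat} at $x=1$ then yields
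\begin{equation}\label{supy}
|y(t)|\le C\|y\|_{L^2(t-3T,t)}\qquad(t\ge T+1).
\end{equation}
For prepared data, \eqref{supe} holds for $t\ge0$ and \eqref{supy} for $t\ge1$.

The next lemma is the main estimate. It bounds $d_0$ by the dissipation in \eqref{passive}, with no assumption that $\tilde c$ is small.

\begin{lem}[Bound on the identification term]\label{lem:main}
Let $I_n=(n-2T,n+3)$, $Y_n=\|y\|_{L^\infty(I_n)}$ and $B_n=\|\beta\|_{L^2(I_n)}$. For integers $n\ge4T$, and for all $n\ge0$ if the data are prepared,
\begin{equation}\label{main}
\int_n^{n+1}d_0^2\,dt\le C\bigl(B_n^2Y_n^2+B_nY_n+B_n^2\bigr).
\end{equation}
\end{lem}

\begin{proof}
(a) \emph{Integrals along characteristics.} For $t'\in(n-\ell,n+2)$ put
\[
q(t')=\sup_{0\le\xi\le1}|\epsilon(\xi,t'-\xi)|+\int_0^1(N|\epsilon|)(\xi,t'-\xi)\,d\xi+B_nY_n .
\]
On the line $(\xi,t'-\xi)$ we have $|u|\le CY_n$, $N\le CY_n^2$ and $d\epsilon/d\xi=-\tilde cu+\rho N\epsilon$, with $\epsilon=0$ at $\xi=1$. Hence $\sup\epsilon^2\le4\bar c\int_0^1|\epsilon u|d\xi$ on this line. Integrating in $t'$ and using $N^2\|\epsilon\|^2\le CY_n^2\beta^2$, we obtain
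\begin{equation}\label{q2}
\int_{n-\ell}^{n+2}q^2\,dt'\le C(B_nY_n+B_n^2Y_n^2).
\end{equation}
The same differential equation gives $|\int_0^x(\tilde cu)(\xi,t'-\xi)d\xi|\le Cq(t')$ for all $x$.

Fix $t\in(n,n+1)$. Replacing $\tilde c(\xi,t'-\xi)$ by $\tilde c(\xi,t)$ changes the last integral by at most
\[
CY_n\int_{I_n}\|\hat c_t\|_{L^1}\le CY_n\int_{I_n}\|\epsilon\|\|u\|\le CY_nB_n .
\]
Now $u(\xi,t'-\xi)=-\ell\e^{-\kappa T\xi}y(t'-T\xi)$. Integration by parts therefore gives, for every $\chi$ of bounded variation,
\begin{equation}\label{bv}
\Bigl|\int_0^1\tilde c(\xi,t)\chi(\xi)y(t'-T\xi)\,d\xi\Bigr|\le C\bigl(\|\chi\|_\infty+\operatorname{Var}\chi\bigr)q(t').
\end{equation}

(b) \emph{The gain mismatch.} Let $f=\Phi_c^{-1}\varpi^\sharp(t)$. Then $f(-\ell x)=(\e^{-\kappa Tx}+\psi(x,t))y(t-\ell x)$. For $x>0$, Lemma~\ref{lem:ker} shows that $f(x)$ is the expression \eqref{fx}. Hence
\[
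f(x)=\phi(x)y(t+x)+\int G(x,\theta)y(t+\theta)\,d\theta\qquad(-\ell<x<1).
\]
Here $\phi$ is bounded and Lipschitz. The function $G$ is bounded and Lipschitz on each of the triangles $\{0<\theta<x<1\}$ and $\{0<-\theta/\ell<x<1\}$, and it vanishes elsewhere. All these bounds are uniform in $t$ and in the solution, by the bounds on $\psi$.

After the substitution $\theta=r-T\xi$,
\begin{align*}
-\tfrac1\ell Q_{\tilde c}f(x)={}&\int_0^x\tilde c(\xi,t)\phi(x-T\xi)y(t+x-T\xi)\,d\xi\\
&+\int_{-\ell}^1\int_0^x\tilde c(\xi,t)G(x-T\xi,r-T\xi)y(t+r-T\xi)\,d\xi\,dr .
\end{align*}
A line meets each triangle in an interval, so both weights have uniformly bounded variation in $\xi$. By \eqref{bv}, $|Q_{\tilde c}f(x)|\le Cq(t+x)+C\int_{t-\ell}^{t+1}q$. Since $d_0=(\K_{\hat c}-\K_c)\varpi^\sharp(1)-\K_{\hat c}(e_2,\epsilon)(1)$, formula \eqref{diffK} gives
\[
|d_0(t)|\le Cq(t+1)+C\int_{t-\ell}^{t+1}q+C\beta(t).
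\]
Squaring, integrating and applying \eqref{q2} proves \eqref{main}.
\end{proof}

The characteristic function of \eqref{loop} is
\begin{equation}\label{Delta}
\Delta(s)=1+\int_{-\ell}^1H(\theta)\e^{s(\theta-1)}d\theta
=1+\frac{\kappa b}{s+b}\int_0^1\e^{(\kappa-s)(1-\xi)}\bigl(1-\e^{-(s+b)T\xi}\bigr)d\xi .
\end{equation}
It tends to $1$ as $|s|\to\infty$ with $\Re s\ge0$. Let $\nu=\inf_{\Re s\ge0}|\Delta(s)|$, and let $\kappa^*=1.2931\ldots$ solve $\kappa^*\e^{\kappa^*}=3\pi/2$.

\begin{lem}[Zeros of the characteristic function]\label{lem:zeros}
There is an absolute constant $C_0>0$ with the following properties.
\begin{enumerate}
\item[(i)] If $\kappa\le0$, then $\nu-m_1\ge\Delta(0)/T$ and $1\le\Delta(0)\,\e^{\min\{|\kappa|,bT\}}\le1+|\kappa|$.
\item[(ii)] If $0<\kappa\le\kappa^*-C_0/b$, then $\nu>m_1$.
\item[(iii)] If $\kappa\ge\min\{2,\kappa^*+C_0/b\}$, then $\Delta$ has a zero with positive real part.
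\end{enumerate}
\end{lem}

\begin{proof}
(a) \emph{The case $\kappa\le0$.} Let $I=\int_0^1\e^{\kappa(1-\xi)-bT\xi}d\xi$. Then $0<I\le\e^{-\min\{|\kappa|,bT\}}$ and $(\kappa+bT)I=\e^\kappa-\e^{-bT}$, so
\[
\Delta(0)=\e^\kappa+|\kappa|I=\e^{-bT}+bTI .
\]
This gives the bounds on $\Delta(0)$. Since $H\le0$, we have $\nu=1-\|H\|_{L^1}=\Delta(0)$. Also $m_1\le\ell bI\le(\ell/T)\Delta(0)$, and (i) follows.

(b) \emph{The long-road limit.} Let $\kappa>0$, $F(s)=\int_0^1\e^{(\kappa-s)\xi}d\xi$ and
\[
\Delta_\infty(s)=1+\kappa F(s)=\frac{s-\kappa\e^{\kappa-s}}{s-\kappa}.
\]
For $\Re s\ge0$ we have $|sF|=|1-\e^{\kappa-s}+\kappa F|\le2\e^\kappa$. The term of \eqref{Delta} that contains $\e^{-(s+b)T\xi}$ has modulus at most $\kappa\e^\kappa/b$. These two facts give the first estimate below. Bounding $\e^{\kappa(1-\xi)}$ by $\e^\kappa$ in $m_1$ and integrating over $(0,\infty)$ gives the second:
\begin{equation}\label{close}
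\sup_{\Re s\ge0}|\Delta-\Delta_\infty|\le3\kappa\e^\kappa/b,\qquad m_1\le\kappa\e^\kappa/b_0 .
\end{equation}

The zeros of $\Delta_\infty$ are the nonreal roots of $s\e^s=\kappa\e^\kappa$, an equation of the type studied by \citet{hayes}. They are simple. A root with $\Re s\ge0$ and $\Im s>0$ has $\Im s+\arg s\ge2\pi$, hence $3\pi/2\le\Im s\le|s|\le\kappa\e^\kappa$. So for $0\le\kappa\le\kappa^*$ the only zeros with $\Re s\ge0$ are $\pm3\pi i/2$, at $\kappa=\kappa^*$. The branch $s_1(\kappa)$ through $3\pi i/2$ satisfies
\[
s_1'=(1+1/\kappa)\,s_1/(1+s_1).
\]
The right side has positive real and imaginary parts when $\Re s_1\ge0$ and $\Im s_1>0$. The branch therefore crosses the imaginary axis transversally and stays in the open first quadrant for all $\kappa>\kappa^*$.

Near a simple zero, $|\Delta_\infty|$ is comparable to the distance from that zero. By compactness, there are absolute constants $a_1,a_2>0$ with two properties. For $0\le\kappa<\kappa^*$, we have $|\Delta_\infty|\ge a_1(\kappa^*-\kappa)$ on $\Re s\ge0$. For $\kappa^*<\kappa\le2$, the circle $|s-s_1|=a_2(\kappa-\kappa^*)$ lies in $\Re s>0$, and $|\Delta_\infty|\ge a_1(\kappa-\kappa^*)$ on it.

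Take $C_0=\max\{4,50/a_1\}$. Under the hypothesis of (ii), $b\ge4/\kappa^*\ge2\kappa$, so $b_0\ge b/2$. Then \eqref{close} gives $\nu-m_1\ge(50-15\pi/2)/b>0$. For $\kappa^*+C_0/b\le\kappa\le2$, claim (iii) follows from \eqref{close} and Rouch\'e's theorem, because $6\e^2<50$.

(c) \emph{The case $\kappa\ge2$.} Put $D=\ell s+bT+\kappa$ and $\zeta=(s-\kappa)\e^{-D}/(T(s+b))$. Evaluating \eqref{Delta} gives
\[
(s+b)(s-\kappa)\Delta(s)=s(s+b_0)-\kappa\e^{\kappa-s}\,\frac{bT}{D}\,(s+b)(1-\zeta).
\]
Since $b\ge\kappa$, we have $|\zeta|\le\e^{-4}$ for $\Re s\ge0$. Thus $|1-\zeta|>0.98$ and $|\arg(1-\zeta)|<0.02$. With principal logarithms, every zero of
\[
\Psi(s)=s+\log s+\log\frac{s+b_0}{s+b}+\log\frac{D}{bT}-\log(1-\zeta)-\log(\kappa\e^\kappa)-2\pi i
\]
in the rectangle $0\le\Re s\le R$, $1\le\Im s\le7$ is a zero of $\Delta$. In this rectangle the first three logarithms have imaginary parts in $[0,\pi/2]$. We divide its boundary into four consecutive arcs.
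\begin{itemize}
\item On the bottom side, $\Im\Psi\le1.02+3\pi/2-2\pi<0$.
\item On the right side, $\Re\Psi>0$ if $R$ is large.
\item On the top side, $\Im\Psi\ge6.98-2\pi>0$. On the adjoining part $\Im s\ge4.75$ of the left side, $\Im\Psi\ge4.73-3\pi/2>0$.
\item On the rest of the left side, $D/(bT)$ is a convex combination of $1+s/b$ and $1+\kappa/b$, so its modulus is less than $2.6$. Hence $\e^{\Re\Psi}\le4.75\cdot2.6/(0.98\cdot2\e^2)<1$, and $\Re\Psi<0$.
\end{itemize}
Each component of $\Psi$ has opposite signs on a pair of opposite arcs. By the Poincar\'e--Miranda theorem, $\Psi$ has a zero in the interior.
\end{proof}

\section{Stabilization under Approximated Gain Feedback}

Let $Z(t)=y(t+1)$ for $t>0$. Moving the initial part of $y$ to the right side of \eqref{loop} gives
\begin{equation}\label{LZ}
\mathcal LZ=J+d_0+d_1-\Pi,\qquad J(t)=-\int_{\{t+\theta<1\}}H(\theta)y(t+\theta)\,d\theta,
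\end{equation}
where $\mathcal L$ is the causal convolution operator with transfer function $\Delta$.

\begin{thm}[Global regulation below the threshold]\label{th:stab}
If $\nu>m_1$, then every $\E<(\nu-m_1)/m_2$ is admissible, for all $\rho,\gamma,\gamma_1>0$ and $\bar c\ge\|c\|_\infty$. In particular, $\E^*>0$ whenever
\[
\kappa\le\max\{0,\ \kappa^*-C_0/b\}.
\]
For $\tau_0=\tau$ we have $\E^*\ge1/(2+\ell)$, independently of $L$, $\tau$ and $\bar c$.
\end{thm}

\begin{proof}
(a) \emph{The linear part.} The function $1/\Delta$ is analytic and bounded by $1/\nu$ in the right half-plane. Plancherel's theorem and causality give $\nu\|Z\|_{L^2(0,n)}\le\|\mathcal LZ\|_{L^2(0,n)}$. By \eqref{pert}, \eqref{diss} and Young's convolution inequality,
\[
(\nu-m_1-\E m_2)\|Z\|_{L^2(0,n)}\le C\sqrt{S(0)}+\|d_0\|_{L^2(0,n)} .
\]
Hence $\Sigma_n=\int_{-\ell}^{n+1}y^2$ satisfies $\Sigma_n\le CS(0)+C\int_0^nd_0^2$.

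(b) \emph{The initial interval.} Consider the energy $\|u\|^2+\|e\|^2+\ell(\|v\|^2+\|\epsilon\|^2)$. In its derivative the boundary terms at $x=0$ cancel, the terms containing $N$ are nonpositive, and $|U|\le C\|\hat\varpi\|$. It therefore grows at most like $\e^{Ct}$. With $n_0=\lceil4T\rceil$, this gives $\int_0^{n_0}d_0^2\le CS(0)$.

(c) \emph{Bound on $\Sigma_n$.} For $j\ge n_0$, estimate \eqref{supy} and Gronwall's inequality give $Y_j\le C\|y\|_{L^2(j-5T,j-2T)}$. So $Y_j^2\le C\Sigma_j$ and $\sum_{n_0\le j<n}Y_j^2\le C\Sigma_n$. By \eqref{diss}, $\sum_jB_j^2\le CS(0)$. Summing \eqref{main} and using the Cauchy--Schwarz inequality, we find
\[
\Sigma_n\le CS(0)+C\sqrt{S(0)\Sigma_n}+C\sum_{n_0\le j<n}B_j^2\Sigma_j .
\]
The middle term is at most $\Sigma_n/2+CS(0)$. The discrete Gronwall inequality then yields
\[
\int_{-\ell}^\infty y^2\,dt\le CS(0)\e^{CS(0)} .
\]

This bounds $\|\varpi(t)\|^2$ and $\|\varpi^\sharp(t)\|^2$, and \eqref{diss} bounds the rest of $S(t)$. Since $y\in L^2$, estimate \eqref{supy} gives $y(t)\to0$. The uniform convergence in \eqref{goal} follows from \eqref{flat}, \eqref{supe} and the formula for $e_1$.

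The second assertion follows from Lemma~\ref{lem:zeros}(i) and (ii). For the last one, $\kappa=0$ gives $\nu=1$, $m_1=0$ and $m_2=2+\ell$.
\end{proof}

\section{Instability and Required Accuracy of the Neural Operator}

We say that a solution \emph{diverges} if $\limsup_{t\to\infty}t^{-1}\log\|\varpi(t)\|>0$.

\begin{thm}[Divergence above the threshold]\label{th:unst}
Suppose that $\Delta$ has a zero with positive real part, as it does whenever
\[
\kappa\ge\min\{2,\ \kappa^*+C_0/b\}.
\]
For any $\rho,\gamma,\gamma_1>0$ and $\bar c\ge\|c\|_\infty$, there are a smooth profile $v^\circ$ and constants $A_0\ge0$ and $\eta,\E_1>0$ with the following property. Let $A>A_0$ and $0\le\E\le\E_1$. Every solution with $\varpi(0)=\hat\varpi(0)=(0,Av^\circ)$, whatever its initial estimate, either diverges or satisfies
\begin{equation}\label{learn}
\|\tilde c(t)\|^2\le\|\tilde c(0)\|^2-\eta\min\{1,A^2\}\qquad\text{for all large }t.
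\end{equation}
In particular, it diverges if $\|\tilde c(0)\|^2<\eta\min\{1,A^2\}$, and no $\E\ge0$ is admissible. If $\ell$ and $\kappa>\kappa^*$ are fixed and $b$ is large enough, one can take $A_0=0$.
\end{thm}

\begin{proof}
(a) \emph{A necessary condition for avoiding divergence.} Let $\Delta(s_0)=0$ with $\Re s_0>0$. Choose $\alpha\in(0,\Re s_0)$ such that $\nu_\alpha=\inf_{\Re s=\alpha}|\Delta|>0$, and write $|h|_\alpha=\|\e^{-\alpha t}h\|_{L^2(0,\infty)}$. Define
\[
\Lambda(h)=-\int_0^1h(r)\int_{-\ell}^rH(\theta)\e^{s_0(\theta-r)}d\theta\,dr .
\]
The inner integral is continuous in $r$ and equals $\Delta(s_0)-1=-1$ at $r=1$. So there is a smooth real $y^\circ$ on $[0,1]$ with $|y^\circ|\le1$ and $\Lambda(y^\circ)\ne0$. Put
\[
v^\circ(x)=y^\circ(x)-\int_0^xb\e^{-br}y^\circ(x-r)\,dr .
\]
The data are prepared. By \eqref{flat}, $y=0$ for $t<0$ and $y=Ay^\circ$ on $(0,1)$. Thus $|J|_\alpha\le A\|H\|_{L^1}$, and the Laplace transform of $J$ at $s_0$ is $A\Lambda(y^\circ)$.

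Suppose that the solution does not diverge. Then $|Z|_\alpha<\infty$, and we may take Laplace transforms in \eqref{LZ}. Let $P=d_0+d_1-\Pi$. Evaluation at $s_0$ and Plancherel's theorem on $\Re s=\alpha$ give
\[
A|\Lambda(y^\circ)|\le\frac{|P|_\alpha}{\sqrt{2(\Re s_0-\alpha)}},\qquad \nu_\alpha|Z|_\alpha\le A\|H\|_{L^1}+|P|_\alpha .
\]
Therefore
\begin{equation}\label{nec}
X:=A+|Z|_\alpha\le C_1|P|_\alpha,
\end{equation}
where $C_1$ depends only, and continuously, on $\nu_\alpha$, $\|H\|_{L^1}$, $|\Lambda(y^\circ)|$ and $\Re s_0-\alpha$.

(b) \emph{Small dissipation.} Suppose in addition that $\mathcal D\le\delta^2\min\{1,A^2\}$ for some $\delta\in(0,1)$. Then $B_n\le\delta\min\{1,X\}$ for all $n$. From \eqref{supy} and $|y|\le A$ on $(0,1)$ we get $\sum_{n\ge0}\e^{-2\alpha n}Y_n^2\le CX^2$. Lemma~\ref{lem:main} and \eqref{pert} now give
\[
|d_0|_\alpha^2\le C\delta X^2,\qquad |d_1|_\alpha\le C\E X .
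\]
Fix $\delta$ and $\E_1$ so small that $C_1(|d_0|_\alpha+|d_1|_\alpha)\le X/2$. Then \eqref{nec} becomes
\begin{equation}\label{contra}
A\le X\le2C_1|\Pi|_\alpha .
\end{equation}
By \eqref{e1bd}, $|\Pi|_\alpha\le C$, so \eqref{contra} is false when $A$ exceeds some $A_0$. Hence a solution that does not diverge has $\mathcal D>\delta^2\min\{1,A^2\}$. Here $e(\cdot,0)=0$, $\gamma_1V(0)=\|\tilde c(0)\|^2$ and $\|\tilde c(t)\|^2\le\gamma_1V(t)$. So \eqref{diss} gives \eqref{learn} for a small enough $\eta$.

(c) \emph{Long roads.} Fix $\ell$ and $\kappa>\kappa^*$, and let $b\to\infty$. We have $0\le H\le\kappa\e^\kappa$, and $H$ converges almost everywhere, hence in $L^1$, to $\kappa\e^{\kappa(1-\theta)}\mathbf 1_{(0,1)}(\theta)$. The characteristic function of this limit is $\Delta_\infty$. By \eqref{close} and Hurwitz's theorem, we may take $s_0\to s_1(\kappa)$. Choose $\alpha$ and $y^\circ$ as in (a) for the limit kernel. Then $C_1$ stays bounded. By \eqref{pert}, $|\Pi|_\alpha\le\e^\alpha m_1X$, and $m_1\to0$ by \eqref{close}. So for large $b$, inequality \eqref{contra} is false for every $A>0$.
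\end{proof}

A favorable initial estimate only postpones the failure. Suppose that the experiment in Theorem~\ref{th:unst} is repeated, and that each run inherits the estimate reached in the previous run once \eqref{learn} holds. Since $\|\tilde c\|^2\le4\bar c^2$, a divergent run must occur after at most $4\bar c^2/(\eta\min\{1,A^2\})$ others. When $A_0=0$, this happens however small the recurring disturbance is.

By Theorem~\ref{th:stab}, the failure is avoided by calibrating with the smallest plausible relaxation time. The next theorem shows what this demands of the NO.

\begin{thm}[Required accuracy]\label{th:acc}
\leavevmode
\begin{enumerate}
\item[(i)] Let $\kappa\le0$, $M=\int_0^1\e^{|\kappa|Tx}dx$ and $\Theta=\min\{(T+1)|\kappa|,\,b_0T\}$. Then
\begin{equation}\label{two}
\frac{\e^{-\Theta}}{T(T+1)}\le\frac{\Delta(0)}{T(T+1)M}\le\E^*\le\frac{\Delta(0)}{\ell M}\le\frac{(1+\Theta)^2}{\ell}\,\e^{-\Theta}.
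\end{equation}
\item[(ii)] Fix $\lambda,\mu$ and $0<\tau_1<\tau_2<\infty$, and put
\[
\sigma=\min\Bigl\{\Bigl(\frac1\lambda+\frac1{\lambda+\mu}\Bigr)\Bigl(\frac1{\tau_1}-\frac1{\tau_2}\Bigr),\ \frac1{\lambda\tau_1}\Bigr\}.
\]
There is a constant $C_2$, depending only on $\lambda,\mu,\tau_1,\tau_2$, such that for all large $L$, all adaptation gains and every $\bar c$ that is valid for $\tau_1$,
\[
\frac{\e^{-\sigma L}}{T(T+1)}\ \le\ \sup_{\tau_0}\ \inf_{\tau\in[\tau_1,\tau_2]}\E^*\ \le\ C_2L^2\e^{-\sigma L}.
\]
The calibration $\tau_0=\tau_1$ achieves the lower bound.
\end{enumerate}
\end{thm}

\begin{proof}
(i) We have $\Theta=|\kappa|T+\min\{|\kappa|,bT\}$ and $\e^{|\kappa|T}/(1+|\kappa|T)\le M\le\e^{|\kappa|T}$. The two outer inequalities thus follow from Lemma~\ref{lem:zeros}(i). The second inequality follows from the same lemma and Theorem~\ref{th:stab}, because $m_2=2+\ell M\le(T+1)M$.

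For the third, let $\E>\Delta(0)/(\ell M)$, and take the gains $\hat K^u=\breve K^u-\E$ and $\hat K^v=\breve K^v$. Start from prepared data with $\hat c(\cdot,0)=c$. Then $V\equiv0$, so $\epsilon$, $e_2$, $\tilde c$ and $d_0$ vanish, and
\[
d_1(t)=\E\ell\int_0^1\e^{|\kappa|Tx}y(t-\ell x)\,dx+\E\int_0^1e_1\,dx .
\]
Move the first term to the left side of \eqref{loop}. The new characteristic function equals $\Delta(0)-\E\ell M<0$ at $s=0$ and tends to $1$ as $s\to+\infty$, so it has a positive zero. Step (a) in the proof of Theorem~\ref{th:unst} applies to any integrable kernel on $(-\ell,1)$. Here it applies with $P=\E\int_0^1e_1dx-\Pi$, which by \eqref{e1bd} is bounded independently of $A$. For large $A$, inequality \eqref{nec} fails and the solution diverges. So $\E$ is not admissible.

(ii) For $\tau_0=\tau_1$, every $\tau\in[\tau_1,\tau_2]$ has $\kappa\le0$ and $\Theta\le\sigma L$. The lower bound follows from (i).

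Now take any $\tau_0$. If $\kappa\ge2$ at $\tau=\tau_1$, the infimum is zero by Theorem~\ref{th:unst}. Otherwise $b_0>L/((\lambda+\mu)\tau_1)-2$. Then, at $\tau=\tau_2$ and for large $L$, we have $\kappa<0$ and $\Theta\ge\sigma L-2(T+1)\ge1$. Since $(1+\Theta)^2\e^{-\Theta}$ decreases for $\Theta\ge1$, the upper bound follows from \eqref{two}.
\end{proof}

\section{Examples}

We evaluate the bounds for the traffic parameters of \citet{lyu}: a Greenshields law with free-flow speed $40$ m/s, maximum density $160$ veh/km and equilibrium density $120$ veh/km. They give $\lambda=10$ m/s, $\mu=20$ m/s, $\ell=2$ and $T=3$. The entries of Table~\ref{tab} come from the theorems, not from simulation. Gain errors refer to the normalized interval $[0,1]$.

\begin{table}[ht]
\centering
\caption{Tolerance for several roads and calibrations}\label{tab}
\begin{tabular}{ccccl}
\hline
$L$ (m) & $\tau$ (s) & $\tau_0$ (s) & $\kappa$ & Outcome\\ \hline
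any & any & $\tau$ & $0$ & $1/4\le\E^*\le1/2$\\
600 & 60 & any & $\le1/3$ & $\E^*>0$\\
1200 & 60 & 15 & $-2$ & $5.0\times10^{-4}\le\E^*\le3.1\times10^{-3}$\\
1200 & 15 & 60 & $2$ & divergent solutions with exact kernels\\ \hline
\end{tabular}
\end{table}

The second row is the road simulated by \citet{lyu}. There $b=1/3$, and for $0<\kappa\le b$ we have
\[
\|H\|_{L^1}+m_1\le\e^{1/3}\int_0^1(1-\e^{-\xi})\,d\xi=\e^{-2/3}<1 .
\]
Hence $\nu>m_1$, and this road is too short for any calibration to destabilize the loop with exact kernels. The third row follows from \eqref{two} with $\Delta(0)=3\e^{-2}$ and $M=(\e^6-1)/6$. The last row shows that twice the length is enough for instability if drivers relax in $15$ s rather than the assumed $60$ s.

\section{Conclusion}

For linearized congested ARZ traffic, the adaptive controller of \citet{lyu} can be run with a nominal relaxation time in its measurement, provided that the gains are accurate enough and the nominal value is not too large. On long roads the limit is $\kappa\e^{\kappa}=3\pi/2$, up to $O(1/L)$. Beyond it, accurate identification and accurate kernels destabilize a road that is stable without control. A conservative calibration restores global regulation, but over a fixed interval of relaxation times it requires gain errors of order $\e^{-\sigma L}$, and no fixed calibration improves the exponent. We have not determined the exact threshold for a road of given finite length, nor treated the nonlinear model or calibrations that are updated online.

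\end{document}
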